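# A Short Proof of Nyarko's Theorem on Bayesian Learning and Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Take a finite game that is repeated forever with observed actions, where each player's payoffs depend on a private type. Types may be correlated and uncountable in number, and priors may differ. Nyarko (1992) proved that if each player optimizes against her beliefs, and the true law of types and play is absolutely continuous with respect to every prior, then almost surely the players' forecasts given the public history merge, and all their limit points are correlated equilibria of the true game. We give a short proof of this theorem, with its hypotheses and definitions unchanged. The proof conditions on a small cell of payoff parameters and applies merging of opinions, which we derive in a few lines from Lévy's martingale theorem. It also shows that the gain from a one-date deviation vanishes uniformly over all future dates.

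## 1. Introduction.

Suppose that Bayesian players repeat a finite game, observing one another's actions but not one another's types. Each optimizes against her own prior, and no prior rules out an event of positive true probability. Theorem 9.1 of Nyarko (1992), the main theorem of that paper, says that their forecasts given the history of play almost surely come to agree and approach the correlated equilibria of the true game. The purpose of this paper is to prove that theorem simply.

The idea is to let an observer know a player's payoff function **to within ε**, and nothing else beyond the history. This observer knows less than the player. Her optimality conditions therefore carry over to his forecasts by averaging, with error at most ε. But what he has been told is an event of positive probability, so his forecasts merge with those of an observer who was told nothing. Since ε is arbitrary, the theorem follows.

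The original proof quotes the merging theorem of Blackwell and Dubins (1962) to obtain agreement, and then obtains optimality by a separate argument. That argument uses a countable family of separating hyperplanes, a claim on posteriors proved with the conditional Borel–Cantelli lemma, and a lemma excluding infinitely many separations. It then reaches the infinite horizon by truncation and an auxiliary game with one player for each original player and date. We replace all of this by a second use of merging. No proof can do without merging, since it is part of the conclusion. Nor is the work hidden there: we prove it in one paragraph.

The ingredients have a history. Applying martingale convergence to the posterior probability of a set of types goes back to Jordan (1991), who treated independent types and a common prior, and it is also the heart of Nyarko's argument. That conditioning on types of positive probability yields absolute continuity, and hence merging, is the "grain of truth" observation of Kalai and Lehrer (1993). Nyarko (1992, Remark 7.4) points out that their hypothesis essentially requires countably many types. Our contribution is to show that their observation, applied to cells of payoff parameters, nevertheless gives his whole theorem.

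Related results appear in Nyarko (1994, 1998), and Blume and Easley (1993) survey the early literature. Our comparison of proofs is with the 1992 text only; we know of no shorter proof of its theorem elsewhere. Miller and Sanchirico (1996) give an alternative approach to merging. Foster and Vohra (1997) and Hart and Mas-Colell (2000) reach correlated equilibria through calibration and regret, but their conclusions concern frequencies of play and not Bayesian forecasts of the entire future.

Section 2 illustrates the idea, Sections 3–5 set up the model, and Sections 6 and 7 state the results. For completeness Section 7 also covers empirical distributions. Section 8 comments on the hypotheses, and the proofs are in the appendix.

## 2. An Example.

The following is a variant of Nyarko's coin-tossing example. Two players each choose 0 or 1. Both receive $1+\theta$ at $(0,0)$, both receive $1$ at $(1,1)$, and both receive $0$ otherwise. The parameter $\theta$ is uniform on $[0,1]$ and is told to both. At date $n$ each plays the $n$-th binary digit of $\theta$, which is a best response to the other. Compare three observers of this play.

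The first is told nothing. He always forecasts independent fair draws from $\{(0,0),(1,1)\}$. His forecasts are the subject of the theorem.

The second is told $\theta$. He knows the true game, but his forecast is a point mass. It stays at total variation distance one from the first observer's forecast forever.

The third is told the first $m$ digits of $\theta$. He knows the payoffs to within $2^{-m}$, **and** after $m$ dates his forecast equals that of the first observer. Our proof uses this third observer.

## 3. Terminology and Basic Structure.

**3.1. Play.** There is a finite set $I$ of players, with finite action sets $S_i$. Let $S=\prod_i S_i$. For a play $s^\infty=(s_1,s_2,\dots)\in S^\infty$ and $n\ge 0$, write $s^n=(s_1,\dots,s_n)$ for the past and $s^{n++}=(s_{n+1},s_{n+2},\dots)\in S^\infty$ for the future. The space $S^\infty$ has the product topology, and the set $\mathcal P(S^\infty)$ of its Borel probabilities has the weak topology. The total variation distance is $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

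**3.2. Payoffs.** Player $i$'s payoff parameter lies in a compact subset $\Theta_i$ of a Euclidean space. Her stage payoff $u_i:\Theta_i\times S\to\mathbb R$ and discount factor $\delta_i:\Theta_i\to[0,1)$ are continuous. For $t\in\Theta_i$ put

$$U_i(t,s^\infty)=\sum_{n\ge1}\delta_i(t)^{n-1}u_i(t,s_n).$$

Since $\max\delta_i<1$, the series converges uniformly and $U_i$ is continuous.

**3.3. Types and Forecasts.** Player $i$ knows her type $\tau_i\in T_i$, which measurably determines her parameter $\theta_i=\theta_i(\tau_i)\in\Theta_i$. Let $\theta=(\theta_i)_{i\in I}$, $T=\prod_iT_i$ and $\Omega=T\times S^\infty$.

For a probability $P$ on $\Omega$, the *forecast* $P_n\in\mathcal P(S^\infty)$ is the conditional law of $s^{n++}$ given $s^n$. It is a function of $s^n$ alone, chosen arbitrarily at histories of $P$-probability zero. Player $i$ has a prior $\mu_i$ on $\Omega$, whose forecasts are written $\mu_{in}$. They are **not** conditioned on her type.

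## 4. Correlated Equilibria of the True Game.

Player $i$'s gain from replacing her first action by $b\in S_i$ is

$$\Delta_i(t,b,s^\infty)=U_i\big(t,((b,s_{-i,1}),s_2,s_3,\dots)\big)-U_i(t,s^\infty). \tag{4.1}$$

This is a continuous function on a compact space. Let $M$ bound all the $|\Delta_i|$.

A law $Q\in\mathcal P(S^\infty)$ is a *correlated equilibrium* for $\theta$, written $Q\in C(\theta)$, if for all $i$, all $k\ge0$ and all $b\in S_i$,

$$E_Q\big[\Delta_i(\theta_i,b,s^{k++})\mid s^k,s_{i,k+1}\big]\le0\qquad Q\text{-a.s.} \tag{4.2}$$

This is Nyarko's definition (5.3)–(5.7), with each maximization written as a list of inequalities.

We summarize these inequalities in one number. A *deviation* of player $i$ is a triple $d=(k,H,b)$ with $k\ge0$, $H\subseteq S^k\times S_i$ and $b\in S_i$. It means "switch to $b$ at date $k+1$ if the history and your action lie in $H$." Put

$$g_d(t,s^\infty)=1_H(s^k,s_{i,k+1})\,\Delta_i(t,b,s^{k++}),\qquad \rho_i(t,Q)=\sup_d\int g_d(t,\cdot)\,dQ. \tag{4.3}$$

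Taking $H$ empty shows that $\rho_i\ge0$. By the definition of conditional expectation,

$$Q\in C(\theta)\iff \rho_i(\theta_i,Q)=0\text{ for all }i. \tag{4.4}$$

Each $g_d$ is continuous and bounded in absolute value by $M$. The bound gives

$$|\rho_i(t,Q)-\rho_i(t,Q')|\le 2M\,\|Q-Q'\|. \tag{4.5}$$

There are countably many deviations, so $\rho_i(\theta_i,\mu_{jn})$ is a measurable function on $\Omega$.

## 5. The Two Conditions on the Players.

The priors $\{\mu_i\}_{i\in I}$ form a *Bayesian Strategy Process* (BSP) if for all $i$, all $N\ge0$ and all $b\in S_i$,

$$E_{\mu_i}\big[\Delta_i(\theta_i,b,s^{N++})\mid s^N,s_{i,N+1},\tau_i\big]\le0\qquad\mu_i\text{-a.s.} \tag{5.1}$$

This is Nyarko's optimality condition (6.3). The second condition is the weaker of his two generalized Harsanyi conditions.

**5.2. Condition (GGH).** *There is a probability $\mu^*$ on $\Omega$ with $\mu^*\ll\mu_i$ for every $i\in I$.*

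We think of $\mu^*$ as the true law. If the priors have the same null sets, any one of them will serve.

## 6. Forecasts Merge.

**6.1. Lemma (Blackwell and Dubins, 1962).** *Let $P$ and $\mu$ be probabilities on $\Omega$. Suppose that the marginal of $P$ on $S^\infty$ is absolutely continuous with respect to that of $\mu$. Then $\|P_n-\mu_n\|\to0$, $P$-a.s.*

## 7. Convergence to Correlated Equilibria.

**7.1. Theorem.** *Let $\{\mu_i\}_{i\in I}$ be a BSP satisfying (GGH). Then $\mu^*$-almost surely, for all $i,j\in I$:*

*(a) $\|\mu_{in}-\mu_{jn}\|\to0$;*

*(b) $\rho_i(\theta_i,\mu_{jn})\to0$;*

*(c) every limit point of $\{\mu_{jn}\}_{n\ge0}$ belongs to $C(\theta)$.*

Parts (a) and (c) together are Theorem 9.1 of Nyarko (1992). Part (b) is a by-product of the proof. It controls deviations at all future dates uniformly, with each gain valued at the date when it occurs.

**7.2. Empirical Distributions.** The link between forecasts and frequencies is the calibration theorem of Dawid (1982). It is not used for Theorem 7.1, and we claim no novelty for it.

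**7.3. Theorem.** *Let $\mu$ be a probability on $\Omega$, let $a\in S$, and put $p_n(a)=\mu(s_n=a\mid s^{n-1})$. Let each $z_n\in\{0,1\}$ be a function of $s^{n-1}$, and put $K_N=\sum_{n\le N}z_n$. Then $\mu$-a.s. on the event $\{K_N\to\infty\}$,*

$$\frac1{K_N}\sum_{n\le N}z_n\big(1_{\{s_n=a\}}-p_n(a)\big)\to0.$$

With $z_n\equiv1$, this shows that where the one-step forecasts converge, the frequencies converge to the same limit. That is Nyarko's Theorem 9.6(a).

For his Theorem 9.6(b), take $z_n=1_{\{p_n(a)\in\Lambda\}}$ for each of the countably many closed intervals $\Lambda$ with rational endpoints. Almost surely, if $p_n(a)\in\Lambda$ infinitely often, then every limit point of the frequency of $a$ on those dates lies in $\Lambda$. This covers every such $\Lambda$ that is a neighborhood of a limit point of $p_n(a)$. His "Lim" has to be read as "every limit point," since $p_n(a)$ may alternate between two values in $\Lambda$ over rapidly growing blocks of dates.

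**7.4. Corollary.** *Under the hypotheses of Theorem 7.1, $\mu^*$-almost surely every limit point of the empirical distribution of $s_1,\dots,s_N$ is a correlated equilibrium of the stage game with payoffs $u_i(\theta_i,\cdot)$.*

## 8. Concluding Remarks.

**8.1. Deviations That Change the Future.** In Nyarko's definitions a deviation leaves later play unchanged, so the later payoffs in (4.1) cancel. The proof of Theorem 7.1 does not use this cancellation. It holds for **any** continuous functions $\Delta_i$, provided the same ones appear in (4.2), (4.3) and (5.1).

For instance, let $v_i(t)$ be player $i$'s maxmin stage payoff in mixed actions, and take

$$\Delta_i(t,b,s^\infty)=u_i(t,(b,s_{-i,1}))+\frac{\delta_i(t)}{1-\delta_i(t)}\,v_i(t)-U_i(t,s^\infty).$$

Now (5.1) says that no player expects to gain by switching to $b$ and collecting her security level afterwards. The conclusion is that limit forecasts satisfy the true game's obedience constraints for a mediator who recommends actions date by date and holds a deviator to that level. Compare Solan (2000).

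**8.2. How Much of (GGH) Is Needed.** The proof uses only that, for each $i$, the law of $(\theta_i,s^\infty)$ under $\mu^*$ is absolutely continuous with respect to its law under $\mu_i$.

Nyarko's Remark 7.3 suggests that the law of $s^\infty$ alone would do. That is so for part (a), but not for part (c). Take one player with types and actions in $\{0,1\}$, who earns 1 for matching her type and 0 otherwise. Let her prior be concentrated on type 0 and the play $(0,0,\dots)$. Let $\mu^*$ be concentrated on type 1 and the same play. The prior is a BSP and the two laws of play coincide, yet every forecast has her choosing an action that is strictly dominated in the true game.

## 9. Appendix. The Proofs.

Besides the Radon–Nikodym theorem, Lemma 6.1 and Theorem 7.1 rely on one standard result, Lévy's theorem (Chung, 1974, Theorem 9.4.8): *if $X$ is a $\mu$-integrable function of $s^\infty$, then $E_\mu[X\mid s^n]\to X$, $\mu$-a.s.*

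**Proof of Lemma 6.1.** Let $Z(s^\infty)$ be the density of the marginal of $P$ with respect to that of $\mu$, and write $E_n=E_\mu[\,\cdot\mid s^n]$. For a Borel set $A\subseteq S^\infty$ put $Y=1_A(s^{n++})-\mu_n(A)$, so that $|Y|\le1$ and $E_nY=0$. At any history of positive $P$-probability, Bayes' rule gives, for every constant $c$,

$$P_n(A)-\mu_n(A)=\frac{E_n[ZY]}{E_nZ}=\frac{E_n[(Z-c)Y]}{E_nZ},\qquad\text{so}\qquad \|P_n-\mu_n\|\le\frac{E_n|Z-c|}{E_nZ}.$$

Lévy's theorem applies to the numerator and the denominator $\mu$-a.s., hence $P$-a.s., and $Z>0$ $P$-a.s. So $P$-a.s. we have $\limsup_n\|P_n-\mu_n\|\le|Z-c|/Z$ for all rational $c$ at once. The infimum of the right side over such $c$ is zero. //

(The use of rational constants is borrowed from the usual proof of the Lebesgue point theorem.)

**Proof of Theorem 7.1.** (a) By Lemma 6.1, both $\mu_{in}$ and $\mu_{jn}$ merge with $\mu^*_n$, $\mu^*$-a.s.

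(b) Fix $i$ and $\varepsilon>0$. By uniform continuity, split $\Theta_i$ into finitely many Borel cells such that $|\Delta_i(t,\cdot,\cdot)-\Delta_i(t',\cdot,\cdot)|\le\varepsilon$ whenever $t$ and $t'$ share a cell. Take a cell $D$ with $\mu_i(\theta_i\in D)>0$, and put

$$P=\mu_i(\,\cdot\mid\theta_i\in D).$$

Let $h\in S^n$ have positive $P$-probability, and let $d=(k,H,b)$ be a deviation of player $i$. The event

$$\{\theta_i\in D,\ \ s^n=h,\ \ (s_{n+1},\dots,s_{n+k},s_{i,n+k+1})\in H\}$$

is determined by $(s^{n+k},s_{i,n+k+1},\tau_i)$. Integrate (5.1), with $N=n+k$, over this event and divide by $\mu_i(\theta_i\in D,\,s^n=h)$. The result is

$$E_P\big[g_d(\theta_i,s^{n++})\mid s^n=h\big]\le0.$$

Replacing the random $\theta_i$ by any fixed $t\in D$ changes the left side by at most $\varepsilon$. Hence $\rho_i(t,P_n)\le\varepsilon$ at $h$, for every $t\in D$. Since $\theta_i\in D$ $P$-a.s., (4.5) gives

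$$\rho_i(\theta_i,\mu_{in})\le\varepsilon+2M\,\|P_n-\mu_{in}\|\qquad\text{for all }n,\quad P\text{-a.s.}$$

As $P\ll\mu_i$, Lemma 6.1 yields $\limsup_n\rho_i(\theta_i,\mu_{in})\le\varepsilon$, $P$-a.s. The prior $\mu_i$ is a weighted average of the finitely many measures $P$, so this bound holds $\mu_i$-a.s., and therefore $\mu^*$-a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (b) for $j=i$. Part (a) and (4.5) extend it to every $j$.

(c) Fix a point of $\Omega$ at which (b) holds for all $i$ and $j$, and let $\mu_{jn}\to Q$ along a subsequence. For every player $i$ and deviation $d$, continuity of $g_d$ gives $\int g_d(\theta_i,\cdot)\,dQ=\lim\int g_d(\theta_i,\cdot)\,d\mu_{jn}\le0$ along that subsequence. By (4.4), $Q\in C(\theta)$. //

This completes the proof of the main theorem. The remaining proofs concern empirical distributions. The first is the classical betting argument for the strong law; see Shafer and Vovk (2001, Chapter 3).

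**Proof of Theorem 7.3.** Put $\xi_n=z_n(1_{\{s_n=a\}}-p_n(a))$, so that $E_\mu[\xi_n\mid s^{n-1}]=0$ and $\xi_n^2\le z_n$. For rational $\lambda$ with $0<|\lambda|\le\frac12$, the product $\prod_{n\le N}(1+\lambda\xi_n)$ is a positive martingale, and so converges almost surely to a finite limit. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the sequence $\lambda\sum_{n\le N}\xi_n-\lambda^2K_N$ is almost surely bounded above. Divide by $|\lambda|K_N$ and use both signs of $\lambda$. On $\{K_N\to\infty\}$ this gives $\limsup_N|\sum_{n\le N}\xi_n|/K_N\le|\lambda|$. Let $\lambda\to0$. //

**Proof of Corollary 7.4.** Fix $j$, and let $p_n$ be the one-step forecasts of $\mu_j$. The correlated equilibria of the stage game are the probabilities $q$ on $S$ such that, for all $i$ and all $a_i,b\in S_i$,

$$\ell(q)\equiv\sum_{a_{-i}}q(a_i,a_{-i})\big[u_i(\theta_i,(b,a_{-i}))-u_i(\theta_i,(a_i,a_{-i}))\big]\le0.$$

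Theorem 7.1(b), applied to $d=(0,\{a_i\},b)$, gives $\limsup_n\ell(p_n)\le0$, $\mu^*$-a.s. Since $\ell$ is linear, the same holds for the averages $\frac1N\sum_{n\le N}p_n$. By Theorem 7.3 with $z_n\equiv1$, the difference between these averages and the empirical distribution tends to zero $\mu_j$-a.s., hence $\mu^*$-a.s. //
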